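# Lower Bounds for Anonymity and Diversity via Cellular Clustering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Aggarwal et al. anonymize a table by clustering its records and charging each record the radius of its cluster. They approximate this *cellular* cost within a constant when every cluster must hold at least $r$ records, and they suggest that ℓ-diversity can be added to the formulation. We show that the constant factor does not survive this addition.

Suppose that no sensitive value may make up more than a $1/\ell$ fraction of a cluster, where ℓ is part of the input. For every fixed $\epsilon>0$, the cellular cost of $n$ records has no polynomial-time $O(\log^{2-\epsilon}n)$-approximation unless NP has quasi-polynomial Las Vegas algorithms. This holds even when the metric is an ultrametric and some sensitive value has frequency exactly $1/\ell$. For that class of inputs we give a randomized quasi-polynomial-time $O(\log^2 n\log\log n)$-approximation, which matches the exponent 2. In the Euclidean plane, every constant factor is NP-hard.

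For the original problem, with $r$ part of the input, we show that every factor below 3 is NP-hard with setup costs, and every factor below 2 is NP-hard without them.

**Categories and Subject Descriptors:** F.2.2 [Nonnumerical Algorithms and Problems]

**General Terms:** Algorithms, Theory

**Keywords:** Anonymity, Diversity, Cellular Clustering, Hardness of Approximation

## 1. INTRODUCTION

One way to release personal data is to view the records as points in a metric space, group them, and publish a summary of each group. The summary lists a center, a radius, a size, and the sensitive values that occur. Aggarwal et al. [1] require at least $r$ records per group and consider two measures of distortion. For the largest radius they obtain an optimal 2-approximation. For the cellular cost, which is the sum of size times radius over the groups, they obtain a 36-approximation. Neither ratio grows with the privacy parameter.

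A large group does not protect its members if most of them have the same disease. The ℓ-diversity principle [11] addresses this. We use its frequency form, as in [10, 14]: each sensitive value accounts for at most a $1/\ell$ fraction of each group. Aggarwal et al. remark that diversity can be combined with their formulation, but they do not discuss the resulting ratio. For the largest radius, Li, Yi and Zhang [10] showed that the factor 2 carries over. We ask whether a constant factor also carries over for the cellular cost.

| Location | Diseases at this location | Cluster centered at this location |
|---|---|---|
| P | Cold, Flu, Flu | Cold, Flu, Asthma (from R) |
| Q | Cold, Flu, Asthma | Cold, Flu (from P), Asthma |
| R | Cold, Ulcer, Asthma | Cold, Ulcer, Flu (from Q) |

**Figure 1: A 3-anonymous table and a 3-diverse clustering of it**

Figure 1 shows the difficulty. Location P has one Flu record too many. Merging P with Q does not help, since Q has no room for another. The repair must reach a location without Flu, and it can do so by passing records along a tour. A cluster pays the same whether it receives one record from a neighbor or many. One tour can therefore repair many sensitive values at once, provided that it visits a suitable location for each. Finding a short tour of this kind is a group Steiner problem.

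We prove three results. Throughout, ℓ and $r$ are part of the input. A table is *saturated* if its most frequent sensitive value has frequency exactly $1/\ell$.

1. With ℓ-diversity, the cellular cost is as hard to approximate as Group Steiner Tree on the same metric, up to a factor of 4. This excludes ratio $O(\log^{2-\epsilon}n)$ for saturated tables on ultrametrics, unless $\mathrm{NP}\subseteq\mathrm{ZTIME}(n^{\mathrm{polylog}\,n})$. Ultrametrics arise already from one quasi-identifier with a generalization hierarchy.
2. Saturated tables on ultrametrics admit a randomized $O(\log^2 n\log\log n)$-approximation in quasi-polynomial time.
3. Without diversity, the factor 36 cannot be lowered below 3 when centers have setup costs, or below 2 when they do not, unless P = NP.

**Comparison with earlier work.** Xiao, Yi and Tao [14] proved that ℓ-diversity by suppression is NP-hard. The closest bound we know is the $\Omega(\log\ell)$ hardness of Dondi, Mauri and Zoppis [3] for suppression in tables with two columns. On such tables, suppression cost and cellular cost in the Hamming metric agree up to a constant. Our bound is nearly the square of theirs, under a stronger complexity assumption. Its gap comes from the theorem of Halperin and Krauthgamer [9].

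Our algorithm uses top-down rounding in the manner of Garg, Konjevod and Ravi [6]. Its linear program is indexed by paths, an idea used for Directed Steiner Tree [7, 12]. The additional difficulty is that every subtree has its own diversity constraint, and these constraints compete for the same records.

For $r$-Cellular Clustering we know of no earlier explicit inapproximability factor. The factors 2 in [1] and 3 in [2] concern the largest radius, where one badly served record suffices. We need almost all records to be badly served.

Section 2 treats the diverse problem, giving the lower bound and then the algorithm. Section 3 treats $r$-Cellular Clustering, and Section 4 lists what remains open.

## 2. ℓ-DIVERSE CELLULAR CLUSTERING

We refer to sensitive values as *colors*. Several records may share a location.

**Definition 2.1.** *A set $C$ of records is ℓ-diverse if no color occurs in it more than $|C|/\ell$ times. The ℓ-Diverse Cellular Clustering problem is to partition an ℓ-diverse table of $n$ records into ℓ-diverse clusters, each with a center, so as to minimize $\sum_C |C|\,\mathrm{rad}(C)$.*

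The results of this section hold whether centers are records or arbitrary points of a surrounding metric space.

### 2.1 Lower Bound

An instance of Group Steiner Tree consists of a finite metric $(V,d)$, a root $\rho$, and nonempty groups $G_1,\dots,G_m\subseteq V\setminus\{\rho\}$. The goal is a shortest tree that contains $\rho$ and meets every group. Let $L$ be its length. The unrooted problem reduces to this one by trying every root and discarding the groups that contain it.

Set $\ell=2m+1$. There is a color $\mathsf z$, and there are colors $\mathsf a_i,\mathsf b_i,\mathsf c_i$ for each group. Every location $v\in V$ receives one record of color $\mathsf z$. For each $i$ it also receives two records, colored

- $\mathsf a_i,\mathsf a_i$ if $v=\rho$;
- $\mathsf c_i,\mathsf b_i$ if $v\in G_i$;
- $\mathsf a_i,\mathsf b_i$ otherwise.

Each location holds ℓ records. Color $\mathsf z$ occurs $|V|$ times, and no color occurs more often because the groups are nonempty. The table is therefore ℓ-diverse and saturated.

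**Lemma 2.1.** *The table has an ℓ-diverse clustering of cost at most $2\ell L$.*

*Proof.* Double an optimal tree and take shortcuts. This gives a cyclic tour $\rho=v_0,v_1,\dots,v_q$ through distinct locations, of length at most $2L$, that meets every group. Let $t(i)$ be the first index with $v_{t(i)}\in G_i$.

For each $i$, every $v_j$ passes one of its original records to its successor on the tour. It passes color $\mathsf a_i$ if $j<t(i)$ and color $\mathsf b_i$ otherwise. The root thus exchanges its duplicate $\mathsf a_i$ for a $\mathsf b_i$. The location $v_{t(i)}$ exchanges its $\mathsf b_i$ for an $\mathsf a_i$, which it did not have. Every other location on the tour receives the color that it gives away.

Each location now holds ℓ records of distinct colors. Make them a cluster centered there. On the tour, the radius is at most the distance to the predecessor. Off the tour it is zero. □

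**Lemma 2.2.** *From an ℓ-diverse clustering of cost $Q$, one can find in polynomial time a group Steiner tree of length at most $2Q/\ell$.*

*Proof.* Color $\mathsf z$ makes up exactly a $1/\ell$ fraction of the table, so it makes up exactly that fraction of every cluster. Let $C(v)$ be the cluster containing the $\mathsf z$-record of $v$. Then
$$\sum_{v\in V}\mathrm{diam}\,C(v)=\sum_C\frac{|C|}{\ell}\,\mathrm{diam}\,C\le\frac{2Q}{\ell}.\tag{1}$$
Draw an arc from $v$ to $u$ whenever $C(v)$ contains a record located at $u$. This arc has length at most $\mathrm{diam}\,C(v)$.

Suppose that no arc leaves a set $S\subseteq V$. The clusters $C(v)$ with $v\in S$ then contain only records located in $S$. They contain $|S|$ records of color $\mathsf z$, and hence $\ell|S|$ records in all. So they contain every record located in $S$, and no arc enters $S$.

Now let $S$ be the set of locations reachable from $\rho$. Its records form a union of clusters and are therefore ℓ-diverse. If $S$ missed $G_i$, color $\mathsf a_i$ would occur $|S|+1$ times among these $\ell|S|$ records. Hence $S$ meets every group.

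For $v\in S$, no arc leaves the set reachable from $v$, so no arc enters it. Since $\rho$ reaches $v$, that set must contain $\rho$. Let each $v\in S\setminus\{\rho\}$ select the first arc of a path to $\rho$ with the fewest arcs. The selected arcs form a tree on $S$. They have distinct tails, so (1) bounds their total length. □

Together the lemmas give the reduction.

**Theorem 2.3.** *An $\alpha$-approximation for ℓ-Diverse Cellular Clustering on saturated tables yields a $4\alpha$-approximation for Group Steiner Tree on the same metric. An instance with $m$ groups produces a table with $\ell=2m+1$ and $n=\ell|V|$.*

We apply it to two known results.

- Halperin and Krauthgamer [9] show that, for every fixed $\epsilon>0$, Group Steiner Tree has no polynomial-time $\log^{2-\epsilon}N$-approximation on inputs of size $N$, unless $\mathrm{NP}\subseteq\mathrm{ZTIME}(n^{\mathrm{polylog}\,n})$. This holds on hierarchically well-separated trees. In these trees the edges from a node to its children have equal length, and lengths shrink by a fixed factor $\tau>1$ at each level.
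- Safra and Schwartz [13] show that every constant factor is NP-hard when the groups are finite point sets in the Euclidean plane. Restricting the tree to the given points loses at most a factor of 2.

In a hierarchically well-separated tree, define $d'(x,y)$ for $x\ne y$ as the length of a child edge at their lowest common ancestor. Then $d'$ is an ultrametric and $d'\le d\le\frac{2\tau}{\tau-1}d'$. Constant losses are absorbed by adjusting $\epsilon$.

**Theorem 2.4.** *Let ℓ be part of the input, and fix $\epsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{ZTIME}(n^{\mathrm{polylog}\,n})$, ℓ-Diverse Cellular Clustering has no polynomial-time $O(\log^{2-\epsilon}n)$-approximation, even for saturated tables on ultrametrics. Unless P = NP, it has no polynomial-time constant-factor approximation in the Euclidean plane.*

The proof in [9] is a quasi-polynomial gap reduction. The first bound therefore also applies to randomized quasi-polynomial-time algorithms, unless NP has bounded-error algorithms with such running time.

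### 2.2 Upper Bound

In this subsection the table is saturated and the metric is an ultrametric. We write $x^+=\max(x,0)$.

Call ℓ records of distinct colors a *block*. As in Lemma 2.2, saturation forces every cluster size to be a multiple of ℓ. A cluster $C$ can then be split into blocks by sorting it by color and dealing its records cyclically into $|C|/\ell$ piles. At the loss of a factor of 2, we may therefore minimize $\ell\sum_B\mathrm{diam}\,B$ over partitions into blocks. Let OPT denote this minimum.

Try every value for the largest diameter $\Delta$ of an optimal block, and keep the best solution found. The case $\Delta=0$ can be checked directly. We analyze the correct guess.

Put $h=\lceil\log_2 n\rceil$ and $w_t=2^{t-h}\Delta$. Form a forest whose nodes at height $t\in\{0,\dots,h\}$ are the classes of the equivalence relation $d(x,y)\le w_t$. A node $u$ at height $t$ has weight $w_u=w_t$. It contains $n_u$ records, of which $n_a(u)$ have color $a$.

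A block may be placed at any node $u$ containing it, at price $\ell w_u$. Placing each optimal block as low as possible has total price at most $2\,\mathrm{OPT}+nw_0\le3\,\mathrm{OPT}$.

**1. Counting blocks.** A *configuration* is a vector of integers $0\le k_u\le n_u/\ell$, with $k_u=n_u/\ell$ at the roots, such that
$$c_u:=k_u-\sum_{v\text{ child of }u}k_v\ge0.$$
We think of $u$ as having $c_u$ *slots*. The configuration is *realizable* if the records can be partitioned into blocks with $c_u$ blocks placed at each $u$. Since weights double at each level, its price is
$$P(k)=\ell\sum_u c_uw_u=nw_0+\sum_u w_u(n_u-\ell k_u).\tag{2}$$
Fix a realizable configuration $k^*$ with $P(k^*)\le3\,\mathrm{OPT}$.

Match records of color $a$ to distinct slots in the subtree of $u$, where a slot accepts only records contained in its node. Let $\nu_a(u)$ be the largest size of such a matching. With sums over the children $v$ of $u$,
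$$\nu_a(u)=\min\Big(n_a(u),\ c_u+\sum_v\nu_a(v)\Big).\tag{3}$$
Define $g_u=\ell k_u-\sum_a\nu_a(u)$.

**Lemma 2.5.** *A configuration is realizable if and only if $g_u\le0$ for every $u$.*

*Proof.* For necessity, the blocks in the subtree of $u$ hold $\ell k_u$ records, at most $\nu_a(u)$ of which have color $a$.

For sufficiency, we show by induction that every slot in the subtree of $u$ can be given at least ℓ records, all of distinct colors. Start from such assignments for the children. For each color, extend their matchings to maximum ones by augmenting paths. As in [10], this keeps matched slots matched. Then use the slots at $u$ to reach $\nu_a(u)$ records of each color.

At least $\ell k_u$ records are now assigned. If a slot at $u$ has fewer than ℓ, some other slot in the subtree has more than ℓ. The latter has a color that the former lacks, and we move that record. Repeating this completes the induction.

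At a root, $\ell k_u=n_u$. Hence all records are used, and every slot holds a block. □

**2. Measuring infeasibility.** The algorithm will only decrease the numbers $k_u$. We need a measure of infeasibility that cannot grow when this happens.

Let $\omega_a(u)=k_u-\nu_a(u)$ and $\Omega_a(u)=\sum_v\omega_a(v)$, again summing over children. By (3),
$$\omega_a(u)=\max\big(k_u-n_a(u),\ \Omega_a(u)\big).\tag{4}$$
For a prospective value $j$ of $k_u$, define
$$e_a(u,j)=n_a(u)+\Omega_a(u)-j,\qquad \gamma(u,j)=\ell j-n_u+\sum_a e_a(u,j)^+,$$
$$D(u,j)=\max_{|H|\le\ell}\Big(\ell j-n_u+\sum_{a\in H}e_a(u,j)\Big)^+,$$
where $H$ ranges over sets of colors. Then $g_u=\gamma(u,k_u)$. Put $D_u=D(u,k_u)$, and let $R_u$ be the sum of $D_v$ over the proper descendants of $u$.

Using (4) as the definition of $\omega$, these formulas make sense for any nonnegative integer vector $k$. The quantity $D(u,j)$ is nondecreasing in $j$, because $|H|\le\ell$. By (4), it is also nondecreasing in every entry of $k$.

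**Lemma 2.6.** *For every configuration:*

*(i) $D(u,j)\le\gamma(u,j)^+$, with equality if at most ℓ colors have $e_a(u,j)>0$;*

*(ii) if more than ℓ colors have $e_a(u,j)>0$, then $D(u,j)\le R_u$;*

*(iii) $g_u\le D_u+R_u$.*

*Proof.* Part (i) follows from the definitions. We prove (ii) and (iii) by induction on height. Part (iii) for the children gives $\sum_v g_v\le R_u$.

Let $j_0=\sum_v k_v$, and suppose that more than ℓ colors have $e_a(u,j)>0$. If $j\ge j_0$, evaluate (3) with $c_u=j-j_0$. Each of these colors gains $j-j_0$ over $\sum_v\nu_a(v)$, and no color loses. Hence $\gamma(u,j)\le\sum_v g_v\le R_u$. Together with (i), this proves (iii), and it proves (ii) for $j\ge j_0$.

If $j<j_0$, then $D(u,j)\le D(u,j_0)\le\gamma(u,j_0)^+=(\sum_v g_v)^+\le R_u$. □

In particular, a configuration is realizable once every $D_u$ is zero.

**3. Certifying progress.** Let $k$ be the current configuration. A *candidate* is an integer vector $0\le k'\le k$ that agrees with $k$ at the roots. Primed quantities refer to $k'$, and unprimed quantities refer to $k$.

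The candidate $k'=\min(k,k^*)$ is a realizable configuration. Indeed, taking the minimum preserves the inequalities between a node and its children. To realize it, start from the blocks of $k^*$ and work upward. At $u$ there are $k^*_u-\sum_v k'_v\ge c'_u$ blocks available; keep $c'_u$ of them and pass the rest to the parent. By (2), this candidate satisfies
$$\sum_u\ell w_u(k_u-k'_u)\le\sum_u w_u(n_u-\ell k_u^*)\le P(k^*).\tag{5}$$

Call $(u,j)$, with $j\le k_u$, *active* if $\gamma(u,j)>0$ and at most ℓ colors have $e_a(u,j)>0$. For any candidate, Lemma 2.6 and monotonicity give
$$\gamma(u,k'_u)\le D_u\ \text{ if }(u,k'_u)\text{ is active},\qquad D'_u\le R_u\ \text{ otherwise}.\tag{6}$$

Fix $u$ with $(u,k'_u)$ active, and write $\gamma=\gamma(u,k'_u)$. Give each proper descendant $v$ of $u$ a supply and a capacity for each color:
$$s_a(v)=\omega_a(v)-\Omega_a(v),\qquad \kappa_a(v)=\omega_a(v)-k'_v+n_a(v).$$
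At $u$ itself, set $s_a(u)=0$ and $\kappa_a(u)=e_a(u,k'_u)^+$. All these numbers are nonnegative. Define recursively
$$\delta_a(v)=\min\Big(\kappa_a(v),\ s_a(v)+\sum_{x\text{ child of }v}\delta_a(x)\Big).$$
By (4), $\delta_a(v)=\omega_a(v)-\omega'_a(v)$ for $v\ne u$. Consequently,
$$g'_u=\gamma-\sum_a\delta_a(u).\tag{7}$$

Let $M_a(v)$ be the minimum of $\kappa_a$ on the path from $u$ to $v$. If $k'$ is realizable, there are numbers $f_a(v)\ge0$ satisfying
$$f_a(v)\le s_a(v)+\sum_x f_a(x),\qquad f_a(v)\le M_a(v),\qquad\sum_a f_a(v)\le\gamma,\tag{8}$$
with equality in the last constraint at $v=u$. To construct them, use (7) and $g'_u\le0$ to choose $f_a(u)\le\delta_a(u)$ with sum $\gamma$. Then proceed downward, choosing $f_a(x)\le\delta_a(x)$ with $\sum_x f_a(x)=(f_a(v)-s_a(v))^+$. The values never increase along a downward path, so (8) holds.

**4. One round.** For each node $v$, let $\sigma$ range over the sequences of candidate values on the path from its root to $v$. The linear program has a variable $p(v,\sigma)\ge0$, interpreted as the probability of $\sigma$. At a root there is one sequence, with probability 1. For every child $x$ of $v$ we require
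$$\sum_j p(x,\sigma j)=p(v,\sigma).$$

For each node $u$ on this path with $(u,\sigma_u)$ active, there are also variables $F^u_a(v,\sigma)\ge0$. The numbers $s_a(v)$, $M_a(v)$ and $\gamma$ associated with $u$ are determined by $\sigma$. The following constraints are therefore linear:
$$F^u_a(v,\sigma)\le s_a(v)\,p(v,\sigma)+\sum_{x,j}F^u_a(x,\sigma j),$$
$$F^u_a(v,\sigma)\le M_a(v)\,p(v,\sigma),\qquad \sum_aF^u_a(v,\sigma)\le\gamma\,p(v,\sigma).$$
The last constraint is an equality when $v=u$. We minimize
$$\sum_{v,\sigma}p(v,\sigma)\,\ell w_v(k_v-\sigma_v).$$
The program has size $n^{O(\log n)}$. By (5) and (8), it is feasible and has value at most $P(k^*)$.

Solve the program and sample $k'$ from the roots downward. Given the sequence $\sigma$ at $v$, each child $x$ independently takes value $j$ with probability $p(x,\sigma j)/p(v,\sigma)$. Let $\beta=1/(8(h+1))$.

**Lemma 2.7.** *For every node $u$, $\mathbb E[D'_u]\le(1-\beta)D_u+R_u$.*

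*Proof.* Condition on the sequence at $u$. By (6), it suffices to show that $\mathbb E[D'_u]\le(1-\beta)\gamma$ when $(u,k'_u)$ is active. Put $\lambda_t=2\beta(1-4\beta)^{t+1}$, so that $\beta\le\lambda_t\le2\beta$ for $-1\le t\le h$.

Let $v$ be a node of height $t$ in the subtree of $u$. Condition on its sequence $\sigma$, and put $f_a=F^u_a(v,\sigma)/p(v,\sigma)$. We construct a random vector $Y(v)\ge0$, determined by $\sigma$ and the sampling below $v$, such that
$$Y_a(v)\le\min(\delta_a(v),M_a(v)),\qquad\sum_aY_a(v)\le\gamma,\qquad\mathbb E[Y_a(v)]=\lambda_tf_a.\tag{9}$$
Colors with $M_a(v)=0$ have $f_a=0$ and are given value zero.

Proceed by induction on $t$. List the deterministic vector $(\lambda_{t-1}\min(f_a,s_a(v)))_a$, followed by the vectors $Y(x)$ of the children, if there are any. Given $\sigma$, these vectors are independent. By the first constraint on $F$, their expectations in coordinate $a$ sum to at least $\lambda_{t-1}f_a$. Scale each coordinate down to obtain equality, and call the resulting vectors $Z^0,Z^1,\dots$.

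Each of them satisfies $Z^i_a\le M_a(v)$ and $\|Z^i\|_1\le\gamma$. Set
$$\widetilde Y_a=\sum_i Z^i_a\Big(1-\sum_{i'<i}\frac{Z^{i'}_a}{M_a(v)}-\sum_{i'<i}\frac{\|Z^{i'}\|_1}{\gamma}\Big)^+.$$
For any numbers $z_i\in[0,1]$,
$$\sum_i z_i\Big(1-\sum_{i'<i}z_{i'}\Big)^+\le\sum_i z_i\prod_{i'<i}(1-z_{i'})\le1.$$
Applying this twice gives $\widetilde Y_a\le M_a(v)\le\kappa_a(v)$ and $\sum_a\widetilde Y_a\le\gamma$. Also $\widetilde Y_a\le s_a(v)+\sum_x\delta_a(x)$, so $\widetilde Y_a\le\delta_a(v)$.

By the other two constraints on $F$, each subtracted sum has expectation at most $\lambda_{t-1}\le2\beta$. Independence now gives
$$\mathbb E[\widetilde Y_a]\ge(1-4\beta)\lambda_{t-1}f_a=\lambda_tf_a.$$
Scaling down once more yields (9).

At $v=u$ we have $\sum_af_a=\gamma$. By (7) and (9), $D'_u\le(g'_u)^+\le\gamma-\sum_aY_a(u)$. The right side has expectation at most $(1-\beta)\gamma$. □

The sampled vector need not be a configuration. We repair it from the roots downward: whenever the children of a node sum to more than its value, lower them until equality holds. By monotonicity, this increases no $D'_u$.

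Let $y_t$ and $\bar y_t$ be the total decrease from $k$ at height $t$ before and after the repair. Since $k$ is a configuration, the repair takes no more from the children of a node than that node itself has lost. Thus $\bar y_{t-1}\le y_{t-1}+\bar y_t$ and $\bar y_h=0$, which gives
$$\sum_tw_t\bar y_t\le2\sum_tw_ty_t.$$
By (2), one round raises the price by at most $2P(k^*)$ in expectation.

**5. Repeating the round.** Start from $k_u=\lfloor n_u/\ell\rfloor$. This configuration dominates $k^*$, so its price is at most $P(k^*)$. Put $\theta=\beta/3$ and
$$\Phi=\sum_u\theta^{\mathrm{height}(u)}D_u.$$
Initially $D_u\le n_u$, so $\Phi\le2n$. Moreover,
$$\sum_u\theta^{\mathrm{height}(u)}R_u\le\frac{\theta}{1-\theta}\,\Phi\le\frac\beta2\,\Phi.$$
By Lemma 2.7, each round multiplies the expectation of $\Phi$ by at most $1-\beta/2$.

The numbers $D_u$ are integers, so a nonzero $\Phi$ is at least $\theta^h$. After
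$$T=\Big\lceil\frac2\beta\ln\frac{8n}{\theta^h}\Big\rceil=O(\log^2n\log\log n)$$
rounds, Markov's inequality gives $\Phi=0$ with probability at least $3/4$. It also bounds the price by $4(1+2T)P(k^*)$ with probability at least $3/4$. When $\Phi=0$, the proof of Lemma 2.5 constructs the blocks. Centering each block at one of its records gives cellular cost at most the price.

**Theorem 2.8.** *For saturated tables on ultrametrics, a randomized algorithm running in quasi-polynomial time finds, with probability at least $1/2$, an ℓ-diverse clustering of cost $O(\log^2n\log\log n)$ times the optimum.*

## 3. r-CELLULAR CLUSTERING

We now drop the colors and return to the problem of [1].

**Definition 3.1.** *The $r$-Cellular Clustering problem is to partition the records into clusters of size at least $r$, each centered at a point of the metric, so as to minimize $\sum_C|C|\,\mathrm{rad}(C)$. In the version with setup costs, each cluster also pays a charge that depends on its center.*

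We use Feige's covering theorem [4] in the form given by Feige, Lovász and Tetali [5]. An instance has $m$ sets, each of size $s$, over a universe of $ts$ elements. For every fixed $\eta>0$, it is NP-hard to distinguish the following cases.

- **Yes:** some $t$ of the sets partition the universe.
- **No:** for every $x\le t$, any $x$ sets cover at most a $1-(1-1/t)^x+\eta$ fraction of the universe.

Take $\eta<1/2$. We may assume $s\ge2$ and $m\ge t\ge1/\eta$, since the other instances can be decided in polynomial time.

We use the set-element metric familiar from facility location [8]. There is a location for each set and for each element. A set is at distance 1 from its own elements and at distance 3 from the others. Two distinct sets, or two distinct elements, are at distance 2.

Place one record at each set and $M=\lceil m/\eta\rceil$ records at each element; a similar replication appears in [2]. Let $r=sM$. There are $tr$ element records, and $m\le\eta M<M/2$. In the version with setup costs, a center costs 0 at a set and $3tr$ at an element.

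**Lemma 3.1.** *In the Yes case, both versions have a solution of cost at most $(1+4\eta)tr$.*

*Proof.* Center a cluster at each set of the partition. Give it the record of that set and all records of its elements. Add the remaining set records to the first cluster. That cluster has radius at most 2, and the others have radius 1. The cost is at most
$$(t-1)(r+1)+2(r+m)\le tr+r+3m\le(1+4\eta)tr.\qquad\square$$

Call a cluster *narrow* if it is centered at a set and has radius less than 3.

**Lemma 3.2.** *In the No case, the narrow clusters of any solution contain at most $(\eta+\sqrt{3\eta})\,tr$ element records.*

*Proof.* A narrow cluster centered at $S$ can take element records only from $S$. It must take at least $r-m>r-M/2$ of these $r$ records. It therefore holds more than half of the records at every element of $S$. It follows that the centers of the narrow clusters are pairwise disjoint sets.

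If there are $x$ narrow clusters, then $x\le t$, and their centers cover an $x/t$ fraction of the universe. Hence
$$\frac xt-\eta\le1-\Big(1-\frac1t\Big)^x\le\frac xt-\frac{\binom x2}{t^2}+\frac{\binom x3}{t^3}\le\frac xt-\frac{x(x-1)}{3t^2}.$$
Thus $x\le1+t\sqrt{3\eta}\le(\eta+\sqrt{3\eta})t$. Each narrow cluster holds at most $r$ element records. □

A cluster centered at an element has radius at least 2, because at most $M+m<r$ records lie closer than that. Without setup costs, every solution in the No case therefore costs at least $2(1-\eta-\sqrt{3\eta})tr$.

With setup costs, a center at an element already costs $3tr$. If there is no such center, every element record outside the narrow clusters pays 3. Either way, the cost is at least $3(1-\eta-\sqrt{3\eta})tr$. Taking $\eta$ small gives the following theorem.

**Theorem 3.3.** *Let $r$ be part of the input, and fix $\epsilon>0$. It is NP-hard to approximate $r$-Cellular Clustering within $3-\epsilon$ with setup costs, and within $2-\epsilon$ without them.*

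## 4. CONCLUSIONS

The two objectives of [1] respond differently to diversity. The largest radius keeps its factor of 2. The cellular cost becomes as hard as Group Steiner Tree, even for one hierarchical attribute. For saturated tables on ultrametrics, the best ratio achievable in randomized quasi-polynomial time is $\log^{2\pm o(1)}n$, unless NP has algorithms of that kind.

Our upper bound does not cover unsaturated tables, general metrics, or polynomial time. For $r$-Cellular Clustering, we have not shown that the factors 2 and 3 can be attained.
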